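# A Short Convergence Proof for the Levenberg–Marquardt Algorithm With Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theoretical result of Ampazis and Perantonis on the Levenberg–Marquardt algorithm with adaptive momentum (LMAM) is that the gradient of the training cost tends to zero. Its hypotheses are a Lipschitz gradient near the initial level set and uniformly bounded condition numbers of the damped Gauss–Newton matrices. We give a short, self-contained proof under the same hypotheses, for any least-squares problem with continuously differentiable residuals. The proof rests on one observation: the squared gradient norm minus a fixed multiple of the cost never decreases. It needs neither Zoutendijk's theorem nor the second Wolfe condition, and it bounds the squared gradient norm by a constant times the decrease in cost that is still to come. The condition number hypothesis may be replaced by boundedness of the Jacobians, and both hypotheses can be dropped for sigmoid networks without hidden nodes.**

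***Index Terms*—Feedforward neural networks, global convergence, Levenberg–Marquardt method, momentum, nonlinear least squares.**

## I. Introduction

The Levenberg–Marquardt (LM) method is a standard tool for training feedforward networks of moderate size. Ampazis and Perantonis [1] equipped it with a momentum term whose coefficient is determined by a small constrained optimization problem. The resulting algorithm, LMAM, has since been used for random neural networks [2] and for convolutional networks [3]. The main theorem of [1], reached in equation (62) of that paper, states that the gradients at the LMAM iterates converge to zero. It assumes a Lipschitz gradient near the initial level set and a uniform bound on the condition numbers of the matrices that define the steps.

The argument in [1] is the only one for LMAM of which we are aware. It estimates the angle between the step and the negative gradient and then invokes Zoutendijk's theorem, which requires both Wolfe conditions. The algorithm tests only the first of them. The second is inferred from an analogy with backtracking, and we shall see that it does not follow from the stated hypotheses for general least-squares problems.

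Related methods suggest another route. Osborne [4] analyzed LM iterations in which the damping is raised until a decrease test is passed. Noll and Rondepierre [5] studied backtracking that remembers the previous steplength, as LMAM remembers its damping. In trust-region theory, convergence of the gradients is usually proved in two stages. First, a lower bound on the radius shows that some subsequence of gradients tends to zero. A second argument, going back to Thomas [6] and to Shultz, Schnabel, and Byrd [7], then follows the iterates from points of large gradient to points of small gradient in order to obtain the full limit. See [8, Theorem 4.6] and, for a recent treatment, [9].

The proof given here has a single stage. It uses no lower bound on the steps in terms of the gradient, no quadratic upper bound on the cost, and no division of the run into stretches of large and small gradient. One monotone sequence shows that if the gradient is ever too large, then it stays away from zero forever. A continuity argument shows that the damping rule excludes this.

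Several ingredients are classical. The angle estimate (5) is essentially that of [1]. Lemma 1 is the usual argument for Armijo's rule [10, Proposition 1.2.1], with damping in place of steplength. Inequality (9) is the primary descent condition of Absil, Mahony, and Andrews [11]. That it forces a path of finite length when the gradients stay away from zero is also well known; see, e.g., [12, Remark 3.2]. Absorbing summable errors into a monotone sequence is a standard device [13]. The simplification comes from applying this device to the squared gradient norm.

Section II specifies the algorithm, and Section III contains the entire proof. Section IV treats two variants of the hypotheses. Section V gives an example in which the second Wolfe condition fails, and Section VI concludes.

## II. LMAM Algorithm

Let $r:\mathbb R^N\to\mathbb R^m$ be continuously differentiable, with Jacobian $J$, and let

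$$E(w)=\tfrac12\|r(w)\|^2,\qquad \nabla E(w)=J(w)^Tr(w). \tag{1}$$

In [1], $w$ collects the weights of a sigmoid network and $r$ collects its output errors, so $r$ is infinitely differentiable. Norms are Euclidean or spectral, and $\kappa(H)$ denotes the condition number of $H$.

Fix $\delta>0$ and $\xi,\sigma\in(0,1)$. In [1], $\delta$ is written $\delta P$ and $\sigma=0.1$. Given a point $w$ with $g=\nabla E(w)\neq0$ and a damping value $\mu>0$, put $H=J(w)^TJ(w)+\mu I$. We call $d$ a *trial step at* $(w,\mu)$ if

$$d^THd=\delta^2,\qquad -g^Td\ \ge\ \xi\delta\sqrt{g^TH^{-1}g}. \tag{2}$$

The LMAM update [1, eq. (19)] is a trial step by construction. Its two Lagrange multipliers are chosen so that both relations in (2) hold with equality [1, eqs. (9), (10), (28)]. Explicitly, the update is

$$d=\delta\left(\xi u+\sqrt{1-\xi^2}\,v\right), \tag{3}$$

where $u$ and $v$ result from Gram–Schmidt orthonormalization of $-H^{-1}g$ and the previous step, in the inner product $a^THb$. The formula is undefined when there is no previous step or when that step is parallel to $u$. Any trial step, such as $\delta u$, may then be used. Our proof relies only on (2).

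A trial step is *accepted* if

$$E(w+d)<E(w)+\sigma g^Td. \tag{4}$$

Epoch $t$ starts at $w_t$, and the algorithm stops if $\nabla E(w_t)=0$. Otherwise it computes trial steps, multiplying $\mu$ by ten after each rejection, until a step $d_t$ is accepted with some damping $\mu_t$. The next epoch starts at $w_{t+1}=w_t+d_t$ with damping $\mu_t/10$. The initial point and the initial positive damping are arbitrary. We write $E_t$, $g_t$, and $J_t$ for the cost, gradient, and Jacobian at $w_t$, and we put $H_t=J_t^TJ_t+\mu_tI$.

Let $\lambda\ge\mu$ and $\Lambda$ be the smallest and largest eigenvalues of $H$. By (2), every trial step is nonzero and satisfies

$$\|d\|\le\frac{\delta}{\sqrt\lambda}\le\frac{\delta}{\sqrt\mu},\qquad -g^Td\ \ge\ \frac{\xi\delta\|g\|}{\sqrt\Lambda}\ \ge\ \frac{\xi\,\|g\|\,\|d\|}{\sqrt{\kappa(H)}}. \tag{5}$$

In particular, the costs $E_t\ge0$ decrease. In an infinite run they converge to a limit $E_\infty$.

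## III. Convergence of LMAM

The two hypotheses are that, for some positive constants $L$ and $\Delta$ and all $t$,

$$\|g_{t+1}-g_t\|\le L\|d_t\| \tag{6}$$

and

$$\kappa(H_t)\le\Delta. \tag{7}$$

All iterates lie in the level set $\{w:E(w)\le E_0\}$, so (6) follows from the Lipschitz hypothesis [1, eq. (40)]. Condition (7) is [1, eq. (46)]. It is imposed only on the accepted matrices. Neither the weights nor the Jacobians are assumed to be bounded.

*Theorem 1:* Every epoch of LMAM ends after finitely many trials. Either the algorithm stops at a stationary point, or it runs forever. In the latter case, if (6) and (7) hold, then

$$\|g_t\|^2\le C\,(E_t-E_\infty)\quad\text{for all }t, \tag{8}$$

where $C=2L\sqrt\Delta/(\sigma\xi)$. In particular, $\lim_{t\to\infty}\|\nabla E(w_t)\|=0$.

We first check that heavily damped steps are accepted near a nonstationary point.

*Lemma 1:* Suppose that $x_k\to x$, $\nabla E(x)\ne0$, and $\nu_k\to\infty$. If $p_k$ is a trial step at $(x_k,\nu_k)$, then $p_k$ is accepted for all large $k$.

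*Proof:* The matrices $J(x_k)$ are bounded, so the condition number of $J(x_k)^TJ(x_k)+\nu_kI$ tends to one. By (5), $p_k\to0$, and there is a $\gamma>0$ with $-\nabla E(x_k)^Tp_k\ge\gamma\|p_k\|$ for all large $k$. The mean value theorem and the continuity of $\nabla E$ at $x$ give

$$E(x_k+p_k)-E(x_k)=\nabla E(x_k)^Tp_k+o(\|p_k\|).$$

Hence the ratio of the left-hand side to the negative number $\nabla E(x_k)^Tp_k$ tends to $1>\sigma$, and (4) eventually holds. ∎

*Proof of Theorem 1:* Lemma 1, applied to the constant sequence $x_k=w_t$, shows that epoch $t$ ends. Now consider an infinite run. By (4), (5), and (7),

$$E_t-E_{t+1}\ \ge\ \frac{\sigma\xi}{\sqrt\Delta}\,\|g_t\|\,\|d_t\|. \tag{9}$$

Using $\|g_t-g_{t+1}\|^2\ge0$, then (6), and then (9), we obtain

$$\|g_t\|^2-\|g_{t+1}\|^2\le2g_t^T(g_t-g_{t+1})\le2L\|g_t\|\,\|d_t\|\le C\,(E_t-E_{t+1}). \tag{10}$$

Thus the sequence

$$V_t=\|g_t\|^2-C\,(E_t-E_\infty)$$

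is nondecreasing. We must show that it is never positive.

Suppose that $V_s>0$. Then $\|g_t\|^2\ge V_t\ge V_s$ for all $t\ge s$, and summing (9) gives $\sum_t\|d_t\|<\infty$. Consequently $w_t$ converges to a point with nonzero gradient, $J_t$ is bounded, and $d_t\to0$. Since

$$\delta^2=\|J_td_t\|^2+\mu_t\|d_t\|^2,$$

it follows that $\mu_t\to\infty$. Therefore $\mu_t>\mu_{t-1}$ for infinitely many $t$. In each of these epochs a trial step at $(w_t,\mu_t/10)$ was rejected, which contradicts Lemma 1. ∎

## IV. Other Hypotheses

The convergence theorem of [1] is now proved. We record two variants that follow from the same argument. The first replaces (7) by a condition that does not involve the damping.

*Theorem 2:* Suppose that an infinite run of LMAM satisfies (6), and that $\|J_t\|\le M$ for all $t$. Then (8) holds with $C=(MG+2L\delta)/(\sigma\xi\delta)$, where $G=M\sqrt{2E_0}$.

*Proof:* By (1), $\|g_t\|\le G$. By (5), $\|H_t\|\le M^2+\mu_t\le(M+\delta/\|d_t\|)^2$. Hence (4) and (5) give

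$$E_t-E_{t+1}\ \ge\ \frac{\sigma\xi\delta\,\|g_t\|}{M+\delta/\|d_t\|}. \tag{11}$$

The difference $a_t=\|g_t\|^2-\|g_{t+1}\|^2$ is at most $G\|g_t\|$. As in (10), it is also at most $2L\|g_t\|\,\|d_t\|$. Therefore

$$a_t\,(M+\delta/\|d_t\|)\le(MG+2L\delta)\|g_t\|.$$

By (11), $a_t\le C(E_t-E_{t+1})$, so $V_t$ is again nondecreasing. If some $V_s$ is positive, then (11) shows that $\|d_t\|/(M\|d_t\|+\delta)$ is summable. This forces $d_t\to0$ and then $\sum_t\|d_t\|<\infty$. The proof ends as before. ∎

*Corollary 1:* For a sigmoid network, the gradients along an infinite run of LMAM tend to zero if the network has no hidden nodes, or if the weights remain bounded.

*Proof:* Without hidden nodes, each residual has the form $b-f(a^Tw)$, where the sigmoid $f$ and its first two derivatives are bounded. Hence $J$ and $\nabla^2E$ are bounded on $\mathbb R^N$. If the weights remain bounded, then $J$ and $\nabla^2E$ are bounded on a closed ball containing the iterates. In both cases Theorem 2 applies. ∎

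The first case includes the network used for the Sonar benchmark in [1].

The second variant concerns the adaptive radius used by OLMAM, the other algorithm of [1].

*Theorem 3:* Theorem 1 remains true if, in every trial, $\delta$ is replaced by $\beta\sqrt{g^TH^{-1}g}$, where $\beta>0$ and $\xi\in(0,1)$ are fixed.

*Proof:* The inequalities (5) remain valid, and the constancy of $\delta$ was used in only two places. In Lemma 1, we now have $\|p_k\|\le\beta\|\nabla E(x_k)\|/\nu_k\to0$. At the end of the proof of Theorem 1, we now have

$$\|H_t\|\,\|d_t\|^2\ge\beta^2g_t^TH_t^{-1}g_t\ge\beta^2\|g_t\|^2/\|H_t\|.$$

Thus $\|H_t\|\ge\beta\|g_t\|/\|d_t\|\to\infty$. Since $J_t$ is bounded, $\mu_t\to\infty$. ∎

OLMAM also adapts $\xi$ and the sign of $v$ in (3). Condition (2) allows either sign and any larger value of $\xi$ up to one. Theorem 3 therefore covers OLMAM under (6) and (7), provided that the adaptive $\xi$ is kept above a fixed positive constant in every trial. It does not settle the convergence of OLMAM without this safeguard.

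## V. The Second Wolfe Condition

The second Wolfe condition requires $g_{t+1}^Td_t\ge\sigma_2g_t^Td_t$ for a fixed $\sigma_2<1$. The following example shows that it cannot be deduced from the Lipschitz and condition number hypotheses alone. The example is a smooth least-squares problem rather than a sigmoid network.

Let $w=(x,y)$, define real functions $p$ and $q$ by $p+iq=e^{4(x+iy)}$, and take

$$r(w)=(\cos p,\ \sin p,\ \cos q,\ \sin q,\ e^{-x}).$$

Then

$$E=1+\tfrac12e^{-2x},\qquad\|\nabla E\|=e^{-2x},\qquad J^TJ=16e^{8x}I+\operatorname{diag}(e^{-2x},0).$$

Start LMAM at the origin. There is no stationary point, so the run is infinite. The level set is $\{x\ge0\}$, the gradient is Lipschitz on $\{x>-1\}$, and (7) holds with $\Delta=17/16$. By Theorem 1, $g_t\to0$, that is, $x_t\to\infty$. On the other hand, (5) gives

$$\|d_t\|\le\tfrac14\delta e^{-4x_t}=\tfrac14\delta\|g_t\|^2. \tag{12}$$

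By (5), (6), and (12),

$$\left|\frac{g_{t+1}^Td_t}{g_t^Td_t}-1\right|\le\frac{L\sqrt\Delta}{\xi}\,\frac{\|d_t\|}{\|g_t\|}\to0.$$

So, for any $\sigma_2<1$, the second Wolfe condition fails at all sufficiently late epochs.

Moreover, $x_t\to\infty$ forces $\sum_t\|d_t\|=\infty$, and then (12) gives $\sum_t\|g_t\|^2=\infty$. The familiar short proofs that sum an estimate of the form $E_t-E_{t+1}\ge c\|g_t\|^2$, with $c>0$ fixed, therefore cannot yield Theorem 1.

## VI. Conclusion

Under the hypotheses of [1], the convergence of the LMAM gradients to zero follows from one continuity lemma and the monotonicity of $\|g_t\|^2-CE_t$. The proof uses only the two constraints on the step, the acceptance test, and the damping rule. It also yields the bound (8). As in [1], the conclusion concerns the gradients, and convergence of the weights themselves is not asserted.
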